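\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\Err{\mathrm{Err}}
\def\UE{\mathrm{UE}}
\def\CB{\mathrm{CB}}
\def\Pois{\mathrm{Pois}}
\def\Binom{\mathrm{Binom}}
\def\cM{\mathcal{M}}
\def\cE{\mathcal{E}}

\title{Certifying Inadmissibility in the Poisson Means Problem\\
via the Coupled Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual way to prove that an estimator of Poisson means is inadmissible is to
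exhibit a competitor whose unbiased error estimate, from Hudson's lemma, is
smaller on every data set. This method is incomplete: some inadmissible
estimators have no such competitor. We show that replacing Hudson's estimate by
the \emph{coupled bootstrap} (CB) closes the gap. Under Poisson deviance, in any
dimension, an algorithm is inadmissible if and only if, at some binomial noise
level $p<1$, the CB estimator favors one fixed competitor on every data set.
Besides finite test error, the only assumption is a regularity condition, and it
is needed only for generalized Bayes rules. For regular algorithms we also
determine exactly which noise levels work. An algorithm has no such competitor at
level $p$ precisely when an associated birth and death chain is recurrent and is
reversible with respect to a $(1-p)$-thinned measure. The endpoint $p=1$ gives a
necessary and sufficient condition for ordinary admissibility under deviance. No
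single $p<1$ suffices for all algorithms: the maximum likelihood estimator, with
zeros padded to $c$, is inadmissible, and the CB estimator can prove this exactly
when $p>1-e^{-1/c}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper is about what an estimator of test error can prove. We observe
$Y\sim\Pois(\mu)$, a vector of independent Poisson counts with mean
$\mu\in\R_+^n$. An \emph{algorithm} is a map $g:\Z_+^n\to(0,\infty)^n$. Our loss
is half the Poisson deviance,
\[
\ell(a,b)=\sum_{i=1}^n\Big(a_i\log\frac{a_i}{b_i}-a_i+b_i\Big),
\]
and we use the same symbol for scalar arguments, with $\ell(0,b)=b$. The test
error of $g$ is $\Err(g)=\E[\ell(\tilde Y,g(Y))]$, for an independent copy
$\tilde Y$ of $Y$. It differs from the risk $\E[\ell(\mu,g(Y))]$ by a finite term
that is free of $g$. We call $g$ \emph{inadmissible} if some algorithm $h$ has
$\Err(h)\le\Err(g)$ at every $\mu$, with strict inequality at some $\mu$. Nothing
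is lost by requiring positive outputs, since an output of zero makes the test
error infinite whenever all $\mu_i>0$. Throughout, $e_i$ is the $i$th standard
basis vector and $|y|=\sum_i y_i$.

\subsection{Two estimators of test error}

\citet{olt2022} study two estimators of test error. The first comes from the
identity of \citet{hudson1978}. With $\phi(y)=\sum_i y_i(\log y_i-1)$, its value
at the data vector $y$ is
\begin{equation}
\label{eq:ue}
\UE(g;y)=\phi(y)+U_g(y),\qquad
U_g(y)=\sum_{i=1}^n\Big(g_i(y)-y_i\log g_i(y-e_i)\Big),
\end{equation}
where a term with the factor $y_i$ is read as zero when $y_i=0$. The second is
their coupled bootstrap. Given data $x$ and a noise level $0<p<1$, draw
$\omega\sim\Binom(x,p)$ coordinatewise, and form the training and test vectors
$Y^*=x-\omega$ and $Y^\dagger=\frac{1-p}{p}\omega$. With infinitely many
bootstrap draws, the estimator is the finite sum
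\begin{equation}
\label{eq:cb}
\CB_p^\infty(g;x)=
\E\big[\ell(Y^\dagger,g(Y^*))+\phi(Y^*)-\phi(Y^\dagger)\big].
\end{equation}
They show that \eqref{eq:cb} is unbiased for the test error at the mean
$(1-p)\mu$, and that it tends to \eqref{eq:ue} as $p\to0$. On this account, one
accepts a shifted target in return for less computation and, often, less
variance.

\subsection{Comparisons that hold on every data set}

One use of these estimators is to compare algorithms. Suppose that a comparison
is unanimous, in that $h$ has a smaller estimated error than $g$ whatever the
data. Taking expectations then proves that $h$ has smaller test error whatever
the mean. The shifted target of the CB estimator costs nothing here, because
$(1-p)\mu$ ranges over all of $\R_+^n$ as $\mu$ does. We ask about the converse.
\begin{quote}
\emph{If an algorithm is inadmissible, must the coupled bootstrap unanimously
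favor some competitor? If so, how much noise does it take?}
\end{quote}
We will see that the answer to the first question is yes, under mild conditions,
although it is no for Hudson's estimator. As a method of proof, the coupled
bootstrap gets strictly stronger as $p$ grows, and its noiseless limit is the
weakest member of the family.

\subsection{Summary of contributions}

Our results are organized as follows.
\begin{itemize}
\item In Section \ref{sec:certificates}, we show that unanimous CB comparisons
  form an increasing family of certificates of inadmissibility, and we state our
  main theorem, that this family is complete.

\item In Section \ref{sec:levels}, we characterize the regular algorithms that
  have no certificate at a given noise level, and deduce the main theorem. A
  special case is a characterization of admissibility under Poisson deviance in
  every dimension.

\item In Section \ref{sec:examples}, we study two versions of the maximum
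  likelihood estimator that are inadmissible but cannot be proved so by
  comparing Hudson's estimates pointwise. The first shows that every number in
  $(0,1)$ is the critical noise level of some algorithm.

\item In Section \ref{sec:discussion}, we discuss squared loss, Gaussian data,
  and the cases that remain open.
\end{itemize}

\subsection{Related work}

Proving dominance through a pointwise difference inequality is the standard
technique for Poisson means; see \citet{hudson1978} and \citet{hwang1982}, and
\citet{hamura2021} for a recent instance. Its limits are best known in the
Gaussian case. Optimality with respect to an unbiased risk estimate was studied
by \citet{moore1978}. \citet{brown1988} showed that the positive-part
James--Stein estimator, though inadmissible, cannot be improved by this
technique, and \citet{shao1994} later improved it by other means.

The closest precedents for our characterization are \citet{brown1971}, who tied
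the admissibility of generalized Bayes estimators of a normal mean to the
recurrence of a diffusion, and \citet{johnstone1984,johnstone1986}, who developed
the Poisson counterpart with birth and death chains, for normalized squared loss
and under side conditions on the estimator. \citet{brownfarrell1985} give
complete class theorems for Poisson means, and \citet{ghosh1988} treat linear
estimators under deviance. We take from Brown and Johnstone the use of
superharmonic functions to build improvements, and the plan of smoothing a cutoff
function into a prior so as to apply the method of \citet{blyth1951}. Our bound
on Bayes regret is in the spirit of \citet{eaton1992}. What we add on the
technical side is a Poincar\'e inequality weighted by the loss itself. It handles
all noise levels by one argument, and it needs no bound on the risk or on
$g(y)-y$. Part of our completeness theorem can be viewed as a dual form of the
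theorem of \citet{mecke1968}, that Cox processes are those obtainable by thinning
with every retention probability.

The binomial split behind \eqref{eq:cb} is used for selective inference by
\citet{leiner2021}. The Gaussian coupled bootstrap is due to \citet{olt2021}, and
\citet{liu2024} and \citet{chattopadhyay2026} reduce its variance at small noise
levels. We know of no earlier work that connects these estimators to
admissibility.

\section{Coupled bootstrap certificates}
\label{sec:certificates}

\subsection{A common form for the estimator and the risk}

It helps to regard the risk itself as the case $p=1$ of the CB estimator. For
$0<p\le1$, put $t=(1-p)/p$, and define a family of laws
$\{P_\lambda:\lambda\in\Lambda_p\}$ on $\Z_+^n$ by
\[
\Lambda_p=t\Z_+^n,\quad P_\lambda=\Binom(\lambda/t,1-p)\quad\text{if $p<1$};
\qquad
\Lambda_1=\R_+^n,\quad P_\lambda=\Pois(\lambda)\quad\text{if $p=1$}.
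\]
In both cases the mass functions satisfy
\begin{equation}
\label{eq:ratio}
(\lambda_i-ty_i)P_\lambda(y)=(y_i+1)P_\lambda(y+e_i),\qquad y\in\Z_+^n.
\end{equation}
Writing $\E_\lambda$ for expectation over $Y^*\sim P_\lambda$, define
\begin{equation}
\label{eq:Rp}
R_p(g;\lambda)=\E_\lambda\big[\ell(\lambda-tY^*,g(Y^*))\big].
\end{equation}
If $p<1$ and $\lambda=tx$, then $\lambda-tY^*=Y^\dagger$, so \eqref{eq:Rp} equals
$\CB_p^\infty(g;x)$ up to a term free of $g$. If $p=1$, it is the risk at the
mean $\lambda$. We complete the family by setting $R_0(g;\cdot)=U_g$.

\begin{definition}
Let $0\le p\le1$. We say that $h$ \emph{beats $g$ at level $p$} if
$R_p(h;\cdot)\le R_p(g;\cdot)$ everywhere, with strict inequality somewhere. If
no algorithm does so, then $g$ is \emph{$p$-admissible}.
\end{definition}

Level $0$ is the classical difference inequality, and level $1$ is ordinary
dominance.

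\subsection{Soundness}

\begin{proposition}
\label{prop:sound}
Let $g$ have finite test error at every $\mu$. If $h$ beats $g$ at level $p$,
then it beats $g$ at every level $p'\in(p,1]$.
\end{proposition}

\begin{proof}
For $0<p<1$, summing \eqref{eq:ratio} against $\log(h_i(y)/g_i(y))$ gives
\begin{equation}
\label{eq:average}
R_p(g;\lambda)-R_p(h;\lambda)=\E_\lambda\big[U_g(Y^*)-U_h(Y^*)\big].
\end{equation}
A thinning of a thinning is a thinning. Hence for $0\le p<p'<1$, the difference
at level $p'$ and data $x$ is the average of the differences at level $p$ over
data drawn from $\Binom(x,(1-p')/(1-p))$. This law charges $x$, so strictness is
preserved too.

For $p'=1$, we may now assume $p>0$. Draw the data from $\Pois(\mu/(1-p))$. Then
$Y^*\sim\Pois(\mu)$, and $Y^\dagger$ is independent of $Y^*$ with mean $\mu$. So
for every algorithm, the expectation of \eqref{eq:Rp} is its risk at $\mu$ plus
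the finite constant $\E[\ell(Y^\dagger,\mu)]$. The resulting inequality of risks
is strict when all $\mu_i>0$.
\end{proof}

\subsection{Completeness}

We call $g$ \emph{generalized Bayes} if it is the posterior mean of $\mu$ under
some prior, possibly improper. We call $g$ \emph{regular} if, for some $L\ge1$,
\begin{equation}
\label{eq:regular}
g_i(y)\ge1/L\quad\text{and}\quad|g_i(y+e_j)-g_i(y)|\le L,
\qquad\text{for all $y,i,j$}.
\end{equation}
That is, $g$ is Lipschitz and bounded away from zero. Here is our main result.

\begin{theorem}
\label{thm:complete}
Let $g$ have finite test error at every $\mu$. If $g$ is generalized Bayes,
assume also that it is regular. Then $g$ is inadmissible if and only if there are
a noise level $0<p<1$ and an algorithm $h$ such that
\[
\CB_p^\infty(h;x)\le\CB_p^\infty(g;x)\quad\text{for all $x\in\Z_+^n$},
\]
with strict inequality for some $x$.
\end{theorem}

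The proof is completed in Section \ref{sec:no_other}. The theorem does not follow
by letting $p\to1$ in a given comparison. The inequality must hold at all $x$ for
a single $p$, whereas the gain of one algorithm over another typically vanishes
at infinity. For this reason we construct the competitor ourselves, and we do not
claim that every dominating algorithm can be certified. No regularity is imposed
on competitors anywhere in the paper.

\section{Admissibility at a given noise level}
\label{sec:levels}

\subsection{Characterization}

After \citet{robbins1956}, we call $g$ the \emph{Robbins rule} of a function
$m:\Z_+^n\to(0,\infty)$ if
\begin{equation}
\label{eq:robbins}
g_i(y)\,m(y)=(y_i+1)\,m(y+e_i),\qquad\text{for all $y,i$}.
\end{equation}
If such an $m$ exists, it is unique up to scale. For $0<p\le1$, let $\cM_p$ be
the set of finite-valued functions
\begin{equation}
\label{eq:mixture}
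m(y)=\int_{\Lambda_p}P_\lambda(y)\,\pi(d\lambda),
\end{equation}
where $\pi$ is a positive measure, possibly infinite. For $p<1$ these are the
$(1-p)$-thinnings of measures on $\Z_+^n$, and for $p=1$ they are the Poisson
mixtures. By \eqref{eq:ratio}, an algorithm is generalized Bayes exactly when it
is the Robbins rule of some $m\in\cM_1$.

The \emph{chain of $g$} is the irreducible Markov chain on $\Z_+^n$ that moves
from $y$ to $y+e_i$ or $y-e_i$ with probabilities proportional to $g_i(y)$ and
$y_i$, respectively. Equation \eqref{eq:robbins} is the detailed balance
condition for these birth and death rates. When it holds, the chain is the random
walk on the network in which the edge $\{y,y+e_i\}$ has conductance $m(y)g_i(y)$.

\begin{theorem}
\label{thm:levels}
Let $g$ be regular and let $0<p\le1$. Then $g$ is $p$-admissible if and only if
\begin{enumerate}[(i)]
\item $g$ is the Robbins rule of some $m\in\cM_p$; and
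\item the chain of $g$ is recurrent.
\end{enumerate}
\end{theorem}

Only (i) depends on $p$. The next two subsections show that a failure of (i) can
be exploited by changing finitely many values of $g$, and that a failure of (ii)
is already visible to Hudson's estimator. Neither fact needs regularity.

\subsection{Local improvements}

\begin{proposition}
\label{prop:local}
Let $g$ be any algorithm. In each case below, an algorithm that agrees with $g$
outside a finite set beats $g$ at the stated level.
\begin{enumerate}[(a)]
\item If $g$ is not a Robbins rule: at level $0$.
\item If $g$ is the Robbins rule of $m\notin\cM_p$, where $0<p<1$: at level $p$.
\item If $g$ is the Robbins rule of $m\notin\cM_1$: at all levels $p<1$
  sufficiently close to $1$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix \ref{app:local}. It views membership in $\cM_p$ as
a moment problem, and turns a polynomial that witnesses its infeasibility into a
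perturbation of $g$.

\subsection{Improvements from transience}

\begin{proposition}
\label{prop:transient}
Any algorithm whose chain is transient is beaten at level $0$.
\end{proposition}

\begin{proof}
Let $u(y)>0$ be the probability that the chain started at $y$ ever visits $0$,
with $u(0)=1$. Set $h_i(y)=g_i(y)u(y+e_i)/u(y)$. Since $\log z\le z-1$,
\begin{align*}
U_h(y)-U_g(y)
&=\sum_{i=1}^n\bigg[g_i(y)\Big(\frac{u(y+e_i)}{u(y)}-1\Big)
+y_i\log\frac{u(y-e_i)}{u(y)}\bigg]\\
&\le\frac1{u(y)}\sum_{i=1}^n\Big[g_i(y)\big(u(y+e_i)-u(y)\big)
+y_i\big(u(y-e_i)-u(y)\big)\Big].
\end{align*}
The last sum vanishes for $y\ne0$, by the Markov property. At $y=0$ it is
negative, because the probability of returning to $0$ is less than one.
\end{proof}

\subsection{Absence of other improvements}
\label{sec:no_other}

The main work is to show that, for a regular algorithm, nothing else can go
wrong.

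\begin{proposition}
\label{prop:sufficient}
Let $g$ be regular, let $0<p\le1$, and assume (i) and (ii) of Theorem
\ref{thm:levels}. If $R_p(h;\lambda)\le R_p(g;\lambda)$ for all
$\lambda\in\Lambda_p$, then $h=g$.
\end{proposition}

The proof is given in Appendix \ref{app:sufficient}, and runs as follows.
Recurrence provides finitely supported functions $f$ that are close to $1$ and
have small Dirichlet energy. We multiply the measure $\pi$ in \eqref{eq:mixture}
by $(\E_\lambda f)^2$, and show that the Bayes regret of $g$ under this new prior
is at most a constant times the energy of $f$. The difficulty is that the loss of
$g$ can be arbitrarily large at a given $\lambda$. Its posterior mean, however,
is bounded. We therefore carry the loss as a weight through a Poincar\'e
inequality for each $P_\lambda$, and remove it only after integrating over
$\lambda$.

\begin{proof}[Proof of Theorems \ref{thm:complete} and \ref{thm:levels}]
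In Theorem \ref{thm:levels}, sufficiency is Proposition \ref{prop:sufficient}.
Necessity follows from Propositions \ref{prop:sound}, \ref{prop:local} and
\ref{prop:transient}, as regular algorithms have finite test error.

In Theorem \ref{thm:complete}, the ``if'' direction is Proposition
\ref{prop:sound}. For the converse, let $g$ be inadmissible. If it is not
generalized Bayes, apply part (a) or (c) of Proposition \ref{prop:local}. If it
is, then it is regular, so Proposition \ref{prop:sufficient} with $p=1$ forces
its chain to be transient, and Proposition \ref{prop:transient} applies. Lastly,
a competitor at level $0$ is also one at every positive level.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Padded maximum likelihood}

To keep the deviance finite, \citet{olt2022} suggest replacing each zero in the
output of an algorithm by a constant $c>0$. We apply this to the maximum
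likelihood estimator.

\begin{proposition}
\label{prop:padded}
Let $n\ge1$, $c>0$, and $g_i(y)=y_i+c\,1\{y_i=0\}$. For $0\le p\le1$, the
algorithm $g$ is $p$-admissible if and only if $p\le1-e^{-1/c}$.
\end{proposition}

The proof is in Appendix \ref{app:examples}. Thus $g$ is inadmissible for every
$c$ and $n$, yet no competitor beats it according to Hudson's estimator. As $c$
varies, the threshold takes every value in $(0,1)$. So each increase in $p$
certifies algorithms that could not be certified before, and the noise level in
Theorem \ref{thm:complete} must be allowed to depend on $g$.

\subsection{A known background rate}

A small amount of noise can be enough. The next algorithm is the maximum
likelihood estimator when each mean is known to be at least $b$.

\begin{proposition}
\label{prop:background}
Let $n\ge1$, let $b\ge2$ be an integer, and let $g_i(y)=\max\{y_i,b\}$. Then $g$
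is $0$-admissible, but it is beaten at every level $p>1-b^{-1/(b-1)}$.
\end{proposition}

This is also proved in Appendix \ref{app:examples}. The bound is about
$(\log b)/b$ for large $b$. In particular, the level $p=0.1$ used in the
applications of \citet{olt2022} proves inadmissibility for every $b\ge35$.

\subsection{Adding a constant}

For contrast, take $g_i(y)=y_i+c$ with $c>0$, which is generalized Bayes for the
prior density $\prod_i\mu_i^{c-1}$. Under its chain, $|y|$ is itself a birth and
death chain, with rates $|y|+nc$ and $|y|$. It is recurrent exactly when
$\sum_N\prod_{k=1}^N k/(k+nc)=\infty$, that is, when $nc\le1$. Hence $g$ is
admissible if $nc\le1$, and is beaten at level $0$ otherwise. This case belongs
to the linear theory of \citet{ghosh1988}, and noise adds nothing to it.

\section{Discussion}
\label{sec:discussion}

We have shown that the coupled bootstrap interpolates between Hudson's difference
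inequality and ordinary dominance, and that its levels $p<1$ together detect
inadmissibility exactly. Theorem \ref{thm:complete} and Proposition
\ref{prop:transient} leave out one class of algorithms with finite test error:
generalized Bayes rules that violate \eqref{eq:regular} and have a recurrent
chain. We do not know whether completeness extends to them.

\paragraph{Squared loss.}

For the loss $\frac12\|a-b\|_2^2$, one has
$U_g(y)=\frac12\|g(y)\|_2^2-\sum_iy_ig_i(y-e_i)$. Proposition \ref{prop:sound}
holds with the same proof. So does Proposition \ref{prop:local}, because the
additive perturbation $h=g+\epsilon\gamma$ satisfies the same expansion
\eqref{eq:expansion}. Next, if $g$ is generalized Bayes and bounded by $M$, then
\eqref{eq:robbins} gives $m(y)\le m(0)\prod_iM^{y_i}/y_i!$. The prior is then
finite, with finite second moments, and $g$ is admissible as its unique Bayes
rule. Thus Theorem \ref{thm:complete} holds for squared loss with ``bounded'' in
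place of ``regular''. We have not settled the case of unbounded generalized Bayes
rules under this loss.

\paragraph{Gaussian data.}

Noise also removes the obstruction found by \citet{brown1988}. Given data $x$,
the Gaussian coupled bootstrap uses $Y^*=x+\sqrt\alpha\,\omega$ and
$Y^\dagger=x-\omega/\sqrt\alpha$, where $\omega\sim N(0,\sigma^2I)$. Eliminating
$\omega$,
\[
\E\|Y^\dagger-g(Y^*)\|_2^2=\Big(1+\frac1\alpha\Big)^2\,
\E\Big\|x-\frac{Y^*+\alpha g(Y^*)}{1+\alpha}\Big\|_2^2 .
\]
So some competitor is unanimously favored over $g$ exactly when
$y\mapsto(y+\alpha g(y))/(1+\alpha)$ is inadmissible in the model
$N(x,\alpha\sigma^2I)$. Admissible estimators in this model are generalized Bayes
\citep{brown1971}, and hence agree almost everywhere with an analytic function.
The positive-part James--Stein estimator does not. It follows that the coupled
bootstrap certifies its inadmissibility at every $\alpha>0$, although Stein's
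unbiased risk estimate, the limit as $\alpha\to0$, cannot.

\begin{thebibliography}{99}

\bibitem[Blyth(1951)]{blyth1951}
C.~R. Blyth. On minimax statistical decision procedures and their admissibility.
\emph{Annals of Mathematical Statistics}, 22:22--42, 1951.

\bibitem[Brown(1971)]{brown1971}
L.~D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary
value problems. \emph{Annals of Mathematical Statistics}, 42:855--903, 1971.

\bibitem[Brown(1988)]{brown1988}
L.~D. Brown. The differential inequality of a statistical estimation problem. In
\emph{Statistical Decision Theory and Related Topics IV}, volume 1. Springer,
1988.

\bibitem[Brown and Farrell(1985)]{brownfarrell1985}
L.~D. Brown and R.~H. Farrell. Complete class theorems for estimation of
multivariate Poisson means and related problems. \emph{Annals of Statistics},
13:706--726, 1985.

\bibitem[Chattopadhyay et~al.(2026)]{chattopadhyay2026}
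S.~Chattopadhyay, S.~Liu, and S.~Panigrahi. On the optimality of antithetic
randomization for cross-validation. arXiv:2608.08089, 2026.

\bibitem[Eaton(1992)]{eaton1992}
M.~L. Eaton. A statistical diptych: Admissible inferences---recurrence of
symmetric Markov chains. \emph{Annals of Statistics}, 20:1147--1179, 1992.

\bibitem[Ghosh and Yang(1988)]{ghosh1988}
M.~Ghosh and M.-C. Yang. Simultaneous estimation of Poisson means under entropy
loss. \emph{Annals of Statistics}, 16:278--291, 1988.

\bibitem[Hamura(2021)]{hamura2021}
Y.~Hamura. Bayesian shrinkage estimation for stratified count data.
arXiv:2112.13245, 2021.

\bibitem[Haviland(1936)]{haviland1936}
E.~K. Haviland. On the momentum problem for distribution functions in more than
one dimension. II. \emph{American Journal of Mathematics}, 58:164--168, 1936.

\bibitem[Hudson(1978)]{hudson1978}
H.~M. Hudson. A natural identity for exponential families with applications in
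multiparameter estimation. \emph{Annals of Statistics}, 6:473--484, 1978.

\bibitem[Hwang(1982)]{hwang1982}
J.~T. Hwang. Improving upon standard estimators in discrete exponential families
with applications to Poisson and negative binomial cases. \emph{Annals of
Statistics}, 10:857--867, 1982.

\bibitem[Johnstone(1984)]{johnstone1984}
I.~Johnstone. Admissibility, difference equations and recurrence in estimating a
Poisson mean. \emph{Annals of Statistics}, 12:1173--1198, 1984.

\bibitem[Johnstone(1986)]{johnstone1986}
I.~Johnstone. Admissible estimation, Dirichlet principles and recurrence of
birth-death chains on $\Z_+^p$. \emph{Probability Theory and Related Fields},
71:231--269, 1986.

\bibitem[Leiner et~al.(2021)]{leiner2021}
J.~Leiner, B.~Duan, L.~Wasserman, and A.~Ramdas. Data fission: Splitting a single
data point. arXiv:2112.11079, 2021.

\bibitem[Liu et~al.(2024)]{liu2024}
S.~Liu, S.~Panigrahi, and J.~A. Soloff. Cross-validation with antithetic Gaussian
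randomization. arXiv:2412.14423, 2024.

\bibitem[Lyons and Peres(2016)]{lyons2016}
R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge
University Press, 2016.

\bibitem[Mecke(1968)]{mecke1968}
J.~Mecke. Eine charakteristische Eigenschaft der doppelt stochastischen
Poissonschen Prozesse. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und
verwandte Gebiete}, 11:74--81, 1968.

\bibitem[Miclo(1999)]{miclo1999}
L.~Miclo. An example of application of discrete Hardy's inequalities.
\emph{Markov Processes and Related Fields}, 5:319--330, 1999.

\bibitem[Moore and Brook(1978)]{moore1978}
T.~Moore and R.~J. Brook. Risk estimate optimality of James--Stein estimators.
\emph{Annals of Statistics}, 6:917--919, 1978.

\bibitem[Oliveira et~al.(2021)]{olt2021}
N.~L. Oliveira, J.~Lei, and R.~J. Tibshirani. Unbiased risk estimation in the
normal means problem via coupled bootstrap techniques. arXiv:2111.09447, 2021.

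\bibitem[Oliveira et~al.(2022)]{olt2022}
N.~L. Oliveira, J.~Lei, and R.~J. Tibshirani. Unbiased test error estimation in
the Poisson means problem via coupled bootstrap techniques. arXiv:2212.01943,
2022.

\bibitem[Robbins(1956)]{robbins1956}
H.~Robbins. An empirical Bayes approach to statistics. In \emph{Proceedings of
the Third Berkeley Symposium on Mathematical Statistics and Probability},
volume 1, 1956.

\bibitem[Shao and Strawderman(1994)]{shao1994}
P.~Y.-S. Shao and W.~E. Strawderman. Improving on the James--Stein positive-part
estimator. \emph{Annals of Statistics}, 22:1517--1538, 1994.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Proposition \ref{prop:local}}
\label{app:local}

Let $V_N=\{y\in\Z_+^n:|y|\le N\}$. For $N\ge1$ and $\gamma:\Z_+^n\to\R^n$
supported in $V_{N-1}$, define
\[
(S\gamma)(y)=\sum_{i=1}^n\big(y_i\gamma_i(y-e_i)-g_i(y)\gamma_i(y)\big),
\]
which is supported in $V_N$. The algorithm $h_i=g_ie^{\epsilon\gamma_i}$
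satisfies, as $\epsilon\to0$,
\begin{equation}
\label{eq:expansion}
U_g-U_h=\epsilon S\gamma+O(\epsilon^2)1_{V_N}.
\end{equation}
For any $v:V_N\to\R$, summation by parts gives
\[
\sum_{y\in V_N}v(y)(S\gamma)(y)=\sum_{y\in V_{N-1}}\sum_{i=1}^n
\gamma_i(y)\big((y_i+1)v(y+e_i)-g_i(y)v(y)\big).
\]
So the orthogonal complement of the range of $S$ in $\R^{V_N}$ consists of the
$v$ that solve \eqref{eq:robbins} for $y\in V_{N-1}$. Each solution is determined
by $v(0)$, and is positive if $v(0)>0$.

\paragraph{Part (a).}

If there were a nonzero solution for every $N$, the solutions with $v(0)=1$ would
extend one another, and $g$ would be a Robbins rule. So $S$ is onto for some $N$.
Solve $S\gamma=1_{V_N}$, and take $\epsilon>0$ small in \eqref{eq:expansion}.

\paragraph{Parts (b) and (c).}

Suppose that $m\notin\cM_p$, where $0<p\le1$. By \eqref{eq:ratio},
\[
P_\lambda(y)=P_\lambda(0)\,Q^t_y(\lambda),\qquad
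Q_y^t(\lambda)=\prod_{i=1}^n\frac1{y_i!}\prod_{k=0}^{y_i-1}(\lambda_i-kt),
\]
and $P_\lambda(0)>0$. The $Q_y^t$ form a basis for the polynomials in $\lambda$,
so $Q_y^t\mapsto m(y)$ defines a linear functional on polynomials. This
functional is not integration against a positive measure on $\Lambda_p$, since
dividing such a measure by $P_\lambda(0)$ would give \eqref{eq:mixture}.

The theorem of \citet{haviland1936} states that if $\Lambda\subset\R^n$ is
closed, and a linear functional is nonnegative on every polynomial that is
nonnegative on $\Lambda$, then it is integration against a positive measure on
$\Lambda$. Consequently there is a function $D$, supported in some $V_N$ with
$N\ge1$, such that
\[
\sum_yD(y)Q_y^t(\lambda)\ge0\quad\text{for all $\lambda\in\Lambda_p$},
\qquad\text{and}\qquad\sum_yD(y)m(y)<0.
\]
Choose $\delta>0$ so that $D+2\delta1_{V_N}$ is orthogonal to $m$. The complement
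of the range of $S$ is spanned by the restriction of $m$ to $V_N$, so this
function equals $S\gamma$ for some $\gamma$. For small $\epsilon>0$,
\eqref{eq:expansion} yields
\begin{equation}
\label{eq:gain}
U_g-U_h\ge\epsilon\,(D+\delta1_{V_N}).
\end{equation}
If $p<1$, the right-hand side has positive expectation under every $P_\lambda$.
By \eqref{eq:average}, this proves (b).

If $p=1$, consider the polynomials
$H_\tau(\lambda)=\sum_{y\in V_N}(D(y)+\delta)Q^\tau_y(\lambda)$, for $\tau\ge0$.
On $\R_+^n$,
\[
H_0(\lambda)\ge\delta\sum_{k=0}^N\frac{|\lambda|^k}{k!}
\ge\frac{\delta}{N!}(1+|\lambda|)^N.
\]
Each $H_\tau$ has degree at most $N$, and its coefficients are continuous in
$\tau$. Hence $H_\tau>0$ on all of $\R_+^n$ for every small $\tau>0$. This says
that the right-hand side of \eqref{eq:gain} has positive expectation under every
$P_\lambda$ at the level $1/(1+\tau)$, which proves (c).

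\section{Proof of Proposition \ref{prop:sufficient}}
\label{app:sufficient}

Fix $p$, $g$, $m$, and a measure $\pi$ as in \eqref{eq:mixture}. The letter $C$
denotes a constant that depends only on $n,L,p$ and may change between
occurrences. For $y$ in the support of $P_\lambda$, define
\[
a(y)=\lambda-ty\in\R_+^n,\qquad W(y)=1+\ell(a(y),g(y)).
\]
Both depend on $\lambda$. We write $\Delta_jf(y)=f(y+e_j)-f(y)$, and we often use
the scalar bound $\ell(a,b)\le(a-b)^2/b$.

\subsection{Slow variation of the loss}

\begin{lemma}
\label{lem:slow}
Let $y$ and $y'=y\pm ue_j$ lie in the support of $P_\lambda$, where $u\ge1$, and
put $s=\sqrt{1+a_j(y)}$. Then
\[
\frac{W(y')}{W(y)}\le C(1+u/s)^4,\qquad\frac{W(y)}{W(y')}\le C(1+u/s)^8 .
\]
\end{lemma}

\begin{proof}
Abbreviate $a=a(y)$, $a'=a(y')$, $b=g(y)$ and $b'=g(y')$. In each coordinate,
\[
\ell(a_i',b_i')=2\ell(a_i',b_i)+(b_i-b_i')^2/b_i'-\ell(a_i',b_i^2/b_i').
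\]
Therefore
\begin{equation}
\label{eq:triangle}
\ell(a',b')\le2\ell(a',b)+\chi,\qquad
\chi=\sum_{i=1}^n\frac{(b_i-b_i')^2}{b_i'}.
\end{equation}
We first show that $\chi\le CW(y)(1+u/s)^4$. By \eqref{eq:regular}, we always
have $\chi\le Cu^2$. There are three cases.
\begin{itemize}
\item Suppose $b_j<a_j/2$. Then $W(y)\ge1+a_j(\log2-1/2)\ge s^2/6$, so
  $\chi\le CW(y)(u/s)^2$.

\item Suppose $b_j\ge a_j/2$ and $Lu>b_j/4$. Then $s^2\le(L+2)b_j\le Cu$, so
  $\chi\le C(u/s)^4$.

\item Suppose $b_j\ge a_j/2$ and $Lu\le b_j/4$. Then $g_j\ge b_j/2$ on the
  segment joining $y$ and $y'$. For $z$ on this segment, \eqref{eq:robbins} and
  \eqref{eq:regular} give
  \[
  \frac{g_i(z+e_j)}{g_i(z)}=\frac{g_j(z+e_i)}{g_j(z)}
  \in\Big[1-\frac{2L}{b_j},\,1+\frac{2L}{b_j}\Big].
  \]
  As $2L/b_j\le1/2$, it follows that $|\log(b_i/b_i')|\le4Lu/b_j\le1$. Hence
  $\chi=\sum_i|b_i-b_i'|\,|b_i/b_i'-1|\le8nL^2u^2/b_j\le C(u/s)^2$, using
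  $s^2\le(L+2)b_j$ again.
\end{itemize}

Next we bound $\ell(a',b)$, which differs from $\ell(a,b)$ only in coordinate
$j$. Let $x=\log(s^2/b_j)$ and $\ell_0=\ell(s^2,b_j)=s^2(e^{-x}-1+x)$. For every
$z\ge0$,
\begin{equation}
\label{eq:three}
\ell(z,b_j)=\ell(z,s^2)+\ell_0+(z-s^2)x.
\end{equation}
Since $e^{-x}-1+x\ge\min\{x^2,|x|\}/3$, we have $s|x|\le1+3\ell_0$. Also
$|a_j'-s^2|\le1+tu$. Taking $z=a_j'$ in \eqref{eq:three} thus gives
\[
\ell(a_j',b_j)\le C(1+u/s)^2(1+\ell_0).
\]
Taking $z=a_j$ gives $\ell_0\le\ell(a_j,b_j)+x$. If $s^2\ge2$, then
$x\le1+\ell_0/2$, and otherwise $x\le\log(2L)$. In either case
$1+\ell_0\le CW(y)$. Together with \eqref{eq:triangle}, this proves the first
bound.

For the second bound, exchange $y$ and $y'$, and let $s'=\sqrt{1+a_j'}$. It
suffices to check that $1+u/s'\le C(1+u/s)^2$. This is clear if
$(s')^2\ge s^2/2$. Otherwise $tu>s^2/2$, and then $u/s'\le u\le2t(u/s)^2$.
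\end{proof}

\subsection{A weighted Poincar\'e inequality}

The one-dimensional step in the next proof is a discrete Hardy inequality; see
\citet{miclo1999} for this route to Poincar\'e inequalities.

\begin{lemma}
\label{lem:poincare}
For every $\lambda\in\Lambda_p$ and every bounded $f:\Z_+^n\to\R$,
\[
\E_\lambda\big[W\,(f-\E_\lambda f)^2\big]
\le C\sum_{j=1}^n\E_\lambda\big[a_j\,W\,(\Delta_jf)^2\big].
\]
\end{lemma}

\begin{proof}
Fix $j$ and all coordinates but the $j$th. Regard $f$, $W$ and $a=a_j$ as
functions of the $j$th coordinate $k$, let $P$ be the law of this coordinate, and
let $\E_j$ denote averaging over it. All points below lie in the support of $P$.
Put $s(k)=\sqrt{1+a(k)}$. The ratio $P(k+1)/P(k)=a(k)/(k+1)$ is nonincreasing in
$k$. Let $k_0$ be the first point at which it is at most $1$.

\smallskip\noindent\emph{Step 1: decay away from $k_0$.}
We claim that
\begin{align}
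\label{eq:right}
P(k+u)&\le C\min\{1,a(k)\}\,e^{-u/s(k)}P(k),&&k\ge k_0,\ u\ge1,\\
\label{eq:left}
P(k-u)&\le Ce^{-u/s(k)}P(k),&&k\le k_0,\ u\ge0.
\end{align}
Write $a=a(k)$ and $s=s(k)$. If $k\ge k_0$, then $k+1\ge\max\{a,1\}$, so
\[
\frac{P(k+u)}{P(k)}\le\prod_{v=0}^{u-1}\frac{a}{\max\{a,1\}+v}.
\]
For $a\le1$, the product is at most $a/u!$. For $a>1$, every factor is at most
$1$, and those with $v\ge2s$ are at most $(1+2/s)^{-1}\le e^{-1/s}$. This proves
\eqref{eq:right}. If $1\le k\le k_0$, then $k<a(k-1)\le(1+t)s^2$, so
\[
\frac{P(k-u)}{P(k)}\le\prod_{v=0}^{u-1}\Big(1-\frac v{a(k-1)}\Big)
\le\exp\Big(-\frac{u(u-1)}{2(1+t)s^2}\Big).
\]
This proves \eqref{eq:left}, the case $k=0$ being trivial.

\smallskip\noindent\emph{Step 2: a Hardy inequality.}
Let $\rho(k,z)=(s(k)+|z-k|)^2/s(k)$. We have $\sum_k1/\rho(k,z)\le C$ for each
$z$. Indeed, the terms with $t|z-k|\le s(z)^2/2$ have $s(k)$ within a factor
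$\sqrt2$ of $s(z)$, and $\sum_{u\ge0}s/(s+u)^2\le2$ for $s\ge1$. The other terms
have $s(k)^2\le3t|z-k|$, and so are at most $C|z-k|^{-3/2}$.

Write $f(z)-f(k_0)$ as a sum of increments, and apply the Cauchy--Schwarz
inequality with the weights $\rho(k,z)$. This gives
\[
\E_j\big[W(f-f(k_0))^2\big]
\le C\sum_k(\Delta_jf(k))^2\sum_{z\in I_k}P(z)W(z)\rho(k,z),
\]
where $I_k=\{z>k\}$ if $k\ge k_0$, and $I_k=\{z\le k\}$ if $k<k_0$. In the latter
case $a(k)>1$. So in both cases, Step 1 and Lemma \ref{lem:slow} bound the inner
sum by
\[
CP(k)W(k)\min\{1,a(k)\}\,s(k)\sum_{u\ge0}\Big(1+\frac u{s(k)}\Big)^6e^{-u/s(k)}.
\]
The last sum is at most $Cs(k)$, and $\min\{1,a(k)\}s(k)^2\le2a(k)$. We obtain
\begin{equation}
\label{eq:hardy}
\E_j\big[W(f-f(k_0))^2\big]\le C\,\E_j\big[aW(\Delta_jf)^2\big].
\end{equation}

\smallskip\noindent\emph{Step 3: averaging is bounded.}
Because the ratios $P(k+1)/P(k)$ are nonincreasing, we have
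$P(k+u)\le P(k)P(k_0+u)/P(k_0)$ for $k\ge k_0$, and
$P(k-u)\le P(k)P(k_0-u)/P(k_0)$ for $k\le k_0$. Summing over $k$ and using
Step 1 gives $P\{k:|k-k_0|\ge u\}\le Ce^{-u/s(k_0)}$. By Lemma \ref{lem:slow}, it
follows that $\E_j[W]\le CW(k_0)$ and $\E_j[1/W]\le C/W(k_0)$. Hence for any
bounded $F$,
\begin{equation}
\label{eq:averaging}
\E_j\big[W(\E_jF)^2\big]\le\E_j[W]\,\E_j[1/W]\,\E_j[WF^2]\le C\,\E_j[WF^2].
\end{equation}
Taking $F=f-f(k_0)$ shows that \eqref{eq:hardy} also holds with $\E_jf$ in place
of $f(k_0)$.

\smallskip\noindent\emph{Step 4: all coordinates.}
Since $P_\lambda$ is a product measure,
\[
f-\E_\lambda f=\sum_{j=1}^n\E_1\cdots\E_{j-1}(f-\E_jf).
\]
By \eqref{eq:averaging}, each $\E_j$ has operator norm at most $C$ on
$L^2(WP_\lambda)$. By Step 3, the squared norm of $f-\E_jf$ in this space is at
most $C\E_\lambda[a_jW(\Delta_jf)^2]$. The triangle inequality finishes the
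proof.
\end{proof}

\subsection{The effect of reweighting on a mean}

\begin{lemma}
\label{lem:reweight}
Let $A\ge0$ be a random variable with mean $b>0$ and variance at most $Kb$, and
let $\xi$ be a bounded random variable on the same space. For every $z\in\R$,
\[
\ell\big(\E[\xi^2A],\,\E[\xi^2]\,b\big)
\le8\,\E\big[\ell(A,b)(\xi-z)^2\big]+16K\,\E\big[(\xi-z)^2\big].
\]
\end{lemma}

\begin{proof}
Write $\xi=\xi_0+\eta$ with $\xi_0=\E[\xi]$. Set $Z=\E[\xi^2]$,
$M=\E[\xi^2A]$ and $\kappa=|\Cov(A,\xi)|$. Then
\[
Z=\E[\eta^2]+\xi_0^2,\qquad M=\E[\eta^2A]+\xi_0^2b+2\xi_0\Cov(A,\xi),\qquad
\kappa^2\le Kb\,\E[\eta^2].
\]
Suppose that $M\ge Zb$. The function $\ell(\cdot,Zb)$ is increasing to the right
of $Zb$. Also, $\ell$ is jointly convex and homogeneous of degree one, hence
subadditive. Therefore
\[
\ell(M,Zb)\le\ell\big(\E[\eta^2A],\E[\eta^2]b\big)
+\ell\big(\xi_0^2b+2|\xi_0|\kappa,\,\xi_0^2b\big)
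\le\E[\eta^2\ell(A,b)]+4\kappa^2/b.
\]
Suppose instead that $M<Zb$. Then $0<Zb-M\le\E[\eta^2(b-A)_+]+2|\xi_0|\kappa$.
By the Cauchy--Schwarz inequality and the bound $(b-A)_+^2\le2b\,\ell(A,b)$,
\[
\ell(M,Zb)\le\frac{(Zb-M)^2}{Zb}\le4\,\E[\eta^2\ell(A,b)]+8\kappa^2/b.
\]
To conclude in both cases, use $\eta^2\le2(\xi-z)^2+2\E[(\xi-z)^2]$, together
with $\E[\ell(A,b)]\le K$ and $\E[\eta^2]\le\E[(\xi-z)^2]$.
\end{proof}

\subsection{Completing the proof}

Let $\E^y$ denote expectation over $\lambda$ under the posterior
$P_\lambda(y)\pi(d\lambda)/m(y)$. By \eqref{eq:ratio} and \eqref{eq:robbins}, for
any $F\ge0$,
\begin{equation}
\label{eq:shift}
\E^y[a_j(y)F(\lambda)]=g_j(y)\,\E^{y+e_j}[F(\lambda)].
\end{equation}
Taking $F=1$ gives $\E^y[a_j(y)]=g_j(y)$. Taking $F=a_j(y)=a_j(y+e_j)+t$ gives
$\E^y[a_j(y)^2]=g_j(y)(g_j(y+e_j)+t)$. So the posterior variance of $a_j(y)$ is
at most $Kg_j(y)$, where $K=L+t$. It follows that
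\begin{equation}
\label{eq:posterior}
\E^y[W(y)]\le1+nK,\qquad
\E^y[a_j(y)W(y)]=g_j(y)\,\E^{y+e_j}[W(y)]\le Cg_j(y),
\end{equation}
where the last step uses $W(y)\le CW(y+e_j)$, from Lemma \ref{lem:slow}.

Let $f$ be finitely supported, put $\xi(\lambda)=\E_\lambda f$, and define
\[
\cE(f)=\sum_y\sum_{j=1}^nm(y)g_j(y)(\Delta_jf(y))^2,\qquad
T(f)=\sum_ym(y)\,\E^y\big[W(y)(\xi-f(y))^2\big].
\]
Integrating Lemma \ref{lem:poincare} against $\pi$ and applying
\eqref{eq:posterior} gives
\begin{equation}
\label{eq:energy}
T(f)\le C\cE(f).
\end{equation}
Let $Z(y)=\E^y[\xi^2]$ and $M(y)=\E^y[\xi^2a(y)]\in\R_+^n$. Applying Lemma
\ref{lem:reweight} to each posterior and each coordinate, with $z=f(y)$, we get
\begin{equation}
\label{eq:regret}
\sum_ym(y)\,\ell\big(M(y),Z(y)g(y)\big)\le CT(f).
\end{equation}

For any algorithm $h$, Tonelli's theorem and the decomposition of a Bregman loss
about the mean give
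\[
\int\xi(\lambda)^2R_p(h;\lambda)\,\pi(d\lambda)
=J+\sum_ym(y)\,\ell\big(M(y),Z(y)h(y)\big).
\]
Here $J=\sum_{y:Z(y)>0}m(y)\E^y[\xi^2\ell(a(y),M(y)/Z(y))]\ge0$ does not depend
on $h$. When $h=g$, the left-hand side is at most
$2T(f)+2(1+nK)\sum_ym(y)f(y)^2<\infty$, so $J$ is finite. If
$R_p(h;\cdot)\le R_p(g;\cdot)$, we may therefore cancel $J$, and
\eqref{eq:energy} and \eqref{eq:regret} yield
\begin{equation}
\label{eq:blyth}
\sum_ym(y)\,\ell\big(M(y),Z(y)h(y)\big)
\le\sum_ym(y)\,\ell\big(M(y),Z(y)g(y)\big)\le C\cE(f).
\end{equation}

The random walk on a connected, locally finite network is recurrent if and only
if there is a sequence of finitely supported functions that tends to $1$
pointwise and whose energy tends to $0$ \citep[Chapter 2]{lyons2016}. Let $f$ run
along such a sequence, and fix $y$. By \eqref{eq:energy}, we have $Z(y)\to1$. By
\eqref{eq:blyth}, $M(y)$ then converges both to $g(y)$ and to $h(y)$. Hence
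$h(y)=g(y)$.

\section{Proofs for Section \ref{sec:examples}}
\label{app:examples}

The algorithms in Propositions \ref{prop:padded} and \ref{prop:background} are
regular. Each is the Robbins rule of a product $m(y)=\prod_im_1(y_i)$ in which
$m_1(k)=c/k$ for all $k\ge b$. For the first, $b=1$ and $m_1(0)=1$. For the
second, $m_1(k)=b^k/k!$ for $k\le b$, and $c=b^{b+1}/b!$.

\paragraph{Recurrence.}

The sequence $(k+1)m_1(k+1)$ is bounded, and $\sum_{k\le N}m_1(k)=O(\log N)$. So
the edges from $\{|y|=N\}$ to $\{|y|=N+1\}$ have total conductance
$O((\log N)^{n-1})$. The Nash-Williams criterion \citep[Chapter 2]{lyons2016}
states that a network is recurrent if it has disjoint finite cutsets, separating
a vertex from infinity, whose total conductances have nonsummable reciprocals.
Both chains are therefore recurrent.

\paragraph{Membership in $\cM_p$.}

Let $0<p<1$. For $0\le z<1$ we have $\sum_km_1(k)z^k=-c\log(1-z)+d(z)$, where
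$d$ is a polynomial of degree at most $b-1$. Substituting $z=(w-p)/(1-p)$ gives
the function
\[
G(w)=-c\log(1-w)+c\log(1-p)+d\Big(\frac{w-p}{1-p}\Big).
\]
Comparing generating functions, $m$ is the $(1-p)$-thinning of a measure $\nu$ on
$\Z_+^n$ if and only if $\sum_x\nu(x)\prod_iw_i^{x_i}=\prod_iG(w_i)$ for all
$w\in[p,1)^n$. In that case both sides are analytic in the unit polydisc, so they
have the same Taylor coefficients at $0$. As $G$ has at least one positive
coefficient, we conclude that $m\in\cM_p$ if and only if all coefficients of $G$
are nonnegative. By Theorem \ref{thm:levels}, this is also the condition for
$p$-admissibility.

\paragraph{Proof of Proposition \ref{prop:padded}.}

Here $d=1$. The coefficient of $w^k$ in $G$ is $c/k$ for $k\ge1$. The constant
term is $1+c\log(1-p)$, which is nonnegative exactly when $p\le1-e^{-1/c}$. The
cases $p=0$ and $p=1$ follow from Proposition \ref{prop:sound}.

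\paragraph{Proof of Proposition \ref{prop:background}.}

The coefficient of $w^k$ in $G$ is $c/k$ for $k\ge b$, and for each $k<b$ it
tends to $m_1(k)>0$ as $p\to0$. So $g$ is $p$-admissible for small $p>0$, and
hence $0$-admissible by Proposition \ref{prop:sound}. On the other hand, since
$m_1(b-1)=c/b$, the leading coefficient of $d$ is $-c/(b(b-1))$. The coefficient
of $w^{b-1}$ in $G$ is thus
\[
\frac c{b-1}\Big(1-\frac1{b(1-p)^{b-1}}\Big),
\]
which is negative when $1-b^{-1/(b-1)}<p<1$. The case $p=1$ again follows from
Proposition \ref{prop:sound}.

\end{document}
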